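# A Structural Separation between Simultaneous Perturbation and Random Directions Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Chong suggested that simultaneous perturbation (SPSA) and random directions (RDSA) stochastic approximation differ in performance only through the choice of perturbations. We show that their structure matters. We study the noise-free recursions in a fixed dimension $p\ge2$, with prescribed vanishing step-sizes and gain matrices that average to the identity. The convergence exponent is measured against the sum of the step-sizes.

One deterministic perturbation sequence, whose component ratios grow arbitrarily slowly, gives SPSA the exponent $\operatorname{tr}A/p$ for every positive definite Hessian $A$. No RDSA sequence with vanishing steps beats the smallest eigenvalue by a fixed factor on all ill-conditioned quadratics. To attain a fixed fraction of $\operatorname{tr}A/p$ on all Hessians of norm one and condition number at most $\kappa$, component ratios of $\kappa^{1/2+o(1)}$ are necessary and sufficient for SPSA. If these Hessians are diagonal and each step matrix has norm at most one, SPSA halves the error in $\Theta(\sqrt\kappa)$ iterations, while RDSA needs at least $\kappa/4$.

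## 1. Introduction

The Kiefer–Wolfowitz (KW) algorithm minimizes a function of $p$ variables by differencing it along every coordinate. Two cheaper algorithms difference it along a single perturbation vector $d_n$. RDSA [9] then moves along $d_n$, while Spall's SPSA [14] moves along the vector $r_n$ of componentwise reciprocals.

Wang and Chong [15, 16] characterized the sample paths on which these algorithms converge. In [15, Section 5] they asked for a comparison of the noise-free versions of all three. They suggested that any difference between SPSA and RDSA comes from the choice of $\{d_n\}$ rather than from the form of the update, on the ground that $r_nd_n^T$ is positive semi-definite. However, the quadratic form of $r_nd_n^T$ is nonnegative only when all components of $d_n$ have equal modulus.

Later comparisons [4, 5] concern the asymptotic mean square error under independent perturbations. The deterministic designs in [2, 3, 13] are fixed cycles. For all of these the limiting differential equation is the gradient flow, whose exponent is the smallest eigenvalue $\lambda_{\min}$ of the Hessian $A$.

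Here we determine how far perturbation design can improve this exponent in a fixed dimension, with vanishing steps and gain matrices that average to the identity.

- SPSA can attain the *mean* eigenvalue for all Hessians at once, if the ratios between components of $d_n$ may grow slowly (Theorem 3).
- For Hessians of norm one and condition number at most $\kappa$, ratios of $\kappa^{1/2+o(1)}$ suffice to come arbitrarily close to this value (Theorem 2). Neither the value nor the power $1/2$ can be improved (Proposition 1).
- RDSA cannot improve on $\lambda_{\min}$ by any fixed factor on all ill-conditioned problems (Theorem 4).

For diagonal Hessians and short steps, we also separate the iteration counts (Theorem 5).

The mean eigenvalue is known to appear in related problems. Hwang, Hwang-Ma and Sheu [7] and Lelièvre, Nier and Pavliotis [10] obtain it for the flow $\dot x=-(I+J)Ax$, with a constant skew-symmetric $J$ computed from $A$. In stabilization by noise [1] or by rotation [6], fast rotations act directly on the state. In our problem the rotations must be generated through the unknown matrix $A$. The main work is to do this for all Hessians simultaneously, with nearly the least possible amplitude. We borrow the use of commutators from ensemble control [11], and an error-cancelling recursion from concatenated dynamical decoupling [8].

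## 2. Simultaneous Perturbations and Random Directions

Let $p\ge2$, and let $L:\mathbb R^p\to\mathbb R$ have gradient $f$. We use the following conditions.

(A1) $f$ is Lipschitz continuous.

(A2) $f(x^*)=0$, and for each $\delta>0$ the ratio $f(x)^T(x-x^*)/\|x-x^*\|$ has a positive lower bound on $\{\|x-x^*\|\ge\delta\}$.

(A3) $f(x)=A(x-x^*)+O(\|x-x^*\|^{1+\alpha})$ near $x^*$, for some $A\succ0$ and $\alpha>0$.

Condition (A2) is that of [15]. We translate so that $x^*=0$ and $L(0)=0$.

Except in Theorem 5, the step-sizes are given and satisfy $a_n>0$, $a_n\to0$ and $t_n=a_1+\cdots+a_{n-1}\to\infty$. The three recursions of [15, Section 5] are

$$x_{n+1}=x_n-a_nG_nf(x_n),\qquad 
G_n=\begin{cases}r_nd_n^T&\text{(SPSA)},\\ d_nd_n^T&\text{(RDSA)},\\ I&\text{(KW)},\end{cases}\tag{1}$$

where $r_n^i=1/d_n^i$. We call a perturbation sequence *normalized* if $t_n^{-1}\sum_{k<n}a_kG_k\to I$. This prevents a larger step-size from being hidden in $d_n$. The *spread* of $d_n$ is $\max_{i,j}|d_n^i/d_n^j|$. For SPSA, $\|G_n\|$ is at most $p$ times the spread.

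**Definition 1.** For $L(x)=\frac12x^TAx$, the *exponent* $\rho(A)$ is the infimum, over starting indices and starting points, of
$$\liminf_{n\to\infty}\;-\frac{\log\|x_n\|}{t_n}.$$

For KW we have $\rho(A)=\lambda_{\min}(A)$. If $a_n=a/n$, the error is at most $n^{-a\rho+o(1)}$. In that case, charging KW for its $p$ times more observations does not affect a comparison of exponents.

We write $\bar\lambda=\operatorname{tr}A/p$ and $\|x\|_A=\|A^{1/2}x\|$. For $\kappa\ge2$, let
$$\mathcal H_\kappa=\{A:\ 0\prec A\preceq I,\ \ \lambda_{\min}(A)\lambda_{\max}(A)\ge1/\kappa\}.$$
This class contains all positive definite matrices of norm one and condition number at most $\kappa$. Its members satisfy $\lambda_{\min}\ge1/\kappa$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, and a subscript indicates further dependence.

## 3. Convergence of Rotated Gradient Flows

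Write $u\wedge u'=uu'^T-u'u^T$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors, and put $E_{ij}=\mathbf e_i\wedge\mathbf e_j$. A *control of size* $\omega_0$ is a $1$-periodic step function $J(t)$, with mean zero, whose values are $0$ or $\omega_0E_{ij}$ with $i\ne j$. We will show in Section 4 that SPSA can follow the flow

$$\dot x=-(I+J(t))f(x).\tag{2}$$

Along this flow $dL/dt=-\|f\|^2$. If $f(x)=Ax$, then $y=A^{1/2}x$ satisfies

$$\dot y=-Ay-A^{1/2}J(t)A^{1/2}y.\tag{3}$$

Let $\Psi(A)$ be the time-one map of (3). We want $\Psi(A)\approx e^{-\bar\lambda}I$, using a control of size about $\sqrt\kappa$.

For $p\ge3$ no constant matrix $J$ of that size can do this, even if $A$ is known. Indeed, for $A=\operatorname{diag}(1,1/\kappa,\dots,1/\kappa)$ the exponent is at most $|\det((I+J)A)|^{1/p}\le\|I+J\|\kappa^{-1+1/p}$.

Let $g_i=A^{1/2}\mathbf e_i$, so that $A^{1/2}E_{ij}A^{1/2}=g_i\wedge g_j$.

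**Definition 2.** A *word* $W$ is a finite list of letters $(i,j,s)$, with $i\ne j$ and $s\in\mathbb R$. Its *length* is the sum of the numbers $|s|$. Its *value* $W(A)$ is the ordered product of the orthogonal matrices $\exp(s\,g_i\wedge g_j)$.

Words can be multiplied and inverted without knowledge of $A$. The construction rests on the identity

$$[q\wedge u,\;q\wedge u']=u'\wedge u\qquad(\|q\|=1,\ \ u,u'\perp q).\tag{4}$$

The left side depends only on components orthogonal to $q$, and the right side no longer involves $q$. A commutator therefore carries out one step of Gram–Schmidt orthogonalization on unknown vectors.

We need an accurate version of (4) for finite rotations. Define
$$w_0(U,V)=UV,\qquad w_{n+1}(U,V)=w_n(U,V)\,w_n(U^{-1},V^{-1}).$$
The product $w_n$ has $2^{n+1}$ factors.

**Lemma 1.** *Let $m$ be a sufficiently large integer. Let $q$ be a unit vector, and let $u,u'\perp q$ have norm at most $2^{-m}$. Then, for some $\chi\in[2^{m-2},2^m]$,*
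$$\big\|w_m(e^{q\wedge u},e^{q\wedge u'})-e^{\chi\,u'\wedge u}\big\|\le2^{-m(m-2)}.$$

*Proof.* Put $\tau=2^{-m}$, $X=q\wedge u$, $Y=q\wedge u'$ and $Z=[X,Y]=u'\wedge u$. Then $\|Z\|\le\tau^2$. If $Z=0$, then $w_m=I$ and the claim holds. Otherwise all the rotations act in the three-dimensional span of $q,u,u'$.

Let $S=I-2qq^T$. Every skew-symmetric matrix supported on that span is uniquely $K+M$, with $SKS=K$ and $SMS=-M$. The part $K$ is a multiple of $Z$, and neither part has larger norm than the sum. Write $\log w_n=K_n+M_n$, with $K_n=\chi_nZ$.

We have $w_1-I=[e^X,e^Y]e^{-X}e^{-Y}$ and
$$[e^X,e^Y]=\int_0^1\!\!\int_0^1e^{sX}e^{tY}Ze^{(1-t)Y}e^{(1-s)X}\,dt\,ds.$$
Thus $\|w_1-I-Z\|\le4\tau\|Z\|$, and hence $\|\log w_1-Z\|\le5\tau\|Z\|$. It follows that $|\chi_1-1|\le5\tau$ and $\|M_1\|\le4\tau$.

Since $SXS=-X$ and $SYS=-Y$,
$$w_{n+1}=w_nSw_nS=e^{K_n+M_n}e^{K_n-M_n}.$$
For $P,Q$ of sufficiently small norm, the Baker–Campbell–Hausdorff series gives $\|\log(e^Pe^Q)-P-Q\|\le\|[P,Q]\|$. Therefore
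$$\|K_{n+1}-2K_n\|\le4\|K_n\|\|M_n\|,\qquad \|M_{n+1}\|\le4\|K_n\|\|M_n\|.$$

As long as $0<\chi_n\le2^n$ and $n\le m$, we have $\|K_n\|\le\tau$. Induction then gives $\|M_n\|\le(4\tau)^n$ and $|\chi_{n+1}/(2\chi_n)-1|\le2(4\tau)^n$. These relative errors sum to $O(\tau)$, so $\chi_n\in[2^{n-2},2^n]$ for all $n\le m$, which closes the induction. Finally, skew-symmetry gives $\|e^{K_m+M_m}-e^{K_m}\|\le\|M_m\|\le(4\tau)^m$. □

Given $A\in\mathcal H_\kappa$, orthogonalize $g_1,\dots,g_p$, always taking next a vector with the largest remaining component. Relabel the vectors in that order. Let $g_j^k$ be the component of $g_j$ orthogonal to $g_1,\dots,g_k$, and put
$$\sigma_k=\|g_k^{k-1}\|,\qquad q_k=g_k^{k-1}/\sigma_k.$$
Then $\|g_j^k\|\le\sigma_{k+1}$ for $j>k$, and
$$1\ge\sigma_1\ge\cdots\ge\sigma_p\ge\sqrt{\lambda_{\min}},\qquad \sigma_1^2=\max_iA_{ii}\ge\lambda_{\max}/p.$$
Let $s_k$ be the power of two with $s_k/2<\sigma_k\le s_k$. These numbers satisfy

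$$1\ge s_1\ge\dots\ge s_p\ge\kappa^{-1/2},\qquad s_1s_p\ge(p\kappa)^{-1/2}.\tag{5}$$

We call the ordering, together with $(s_1,\dots,s_p)$, the *type* of $A$. At most $p!\,(1+\log_2\kappa)^p$ types occur in $\mathcal H_\kappa$.

**Lemma 2.** *Let $m$ be sufficiently large, with $m^2\ge\log_2\kappa$. For each type there are words $W_1,\dots,W_{p-1}$ of length at most $2^{Cm}\sqrt\kappa$ with the following property. For every $A\in\mathcal H_\kappa$ of that type, $W_k(A)$ is within $2^{Cm-m^2/2}$ of a rotation of the plane of $q_k,q_{k+1}$ through an angle in $[c2^{-m},2^{-m}]$.*

*Proof.* For $k<j$ we construct words $W_{kj}$, of length at most $\ell_k$ and depending only on the type, such that

$$\Big\|W_{kj}(A)-\exp\Big(\phi_{kj}\frac{2^{-m}}{s_{k+1}}\,q_k\wedge g_j^k\Big)\Big\|\le\eta_k.\tag{6}$$

The coefficients $\phi_{kj}\in[c,1]$ may depend on $A$.

Since $g_1\wedge g_j=\sigma_1q_1\wedge g_j^1$, we take $W_{1j}$ to be the single letter $(1,j,2^{-m}/(s_1s_2))$. This gives $\phi_{1j}=\sigma_1/s_1$ and $\eta_1=0$.

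For $j\ge k+2$, set
$$W_{k+1,j}=w_m(W_{kj},W_{k,k+1})^{s_{k+1}/s_{k+2}}.$$
The power is a positive integer. Lemma 1 applies to the two exponentials in (6), with $q=q_k$. Moreover,
$$g_{k+1}^k\wedge g_j^k=\sigma_{k+1}\,q_{k+1}\wedge g_j^{k+1}.$$
Hence (6) holds at level $k+1$, with
$$\phi_{k+1,j}=(2^{-m}\chi)\,\phi_{kj}\,\phi_{k,k+1}\,\sigma_{k+1}/s_{k+1}.$$
These coefficients are at most one and are bounded below in terms of $p$.

Errors add in a product of orthogonal matrices, so we may take
$$s_{k+2}\ell_{k+1}=2^{m+1}s_{k+1}\ell_k,\qquad 
s_{k+2}\eta_{k+1}=2^{m+1}s_{k+1}\eta_k+2^{-m(m-2)}.$$
By (5),
$$\ell_k\le\frac{2^{Cm}}{s_1s_p}\le2^{Cm}\sqrt{p\kappa},\qquad 
\eta_k\le\frac{2^{Cm-m^2}}{s_p}\le2^{Cm-m^2/2}.$$
Take $W_k=W_{k,k+1}$ and enlarge $C$. □

We next remove the dependence on the type.

**Lemma 3.** *For $0<\delta<1$ and $\kappa\ge2$ there are words $V_1,\dots,V_M$, each of length at most $\ell$, such that $M\ell\le\sqrt\kappa\exp(C_\delta\sqrt{\log\kappa})$ and*
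$$\Big\|\frac1M\sum_{l=1}^MV_l(A)^TAV_l(A)-\bar\lambda I\Big\|\le\delta\bar\lambda\qquad\text{for all }A\in\mathcal H_\kappa.$$

*Proof.* For fixed $A$, a random word $V$ defines a map $B\mapsto E[V(A)^TBV(A)]$ on the traceless symmetric matrices. This map has norm at most one with respect to the Frobenius norm. Multiplying independent words composes their maps.

Fix a type and a matrix $A$ of that type. Let $\Pi_k$ be the average of conjugation over all rotations of the plane of $q_k,q_{k+1}$. It is an orthogonal projection. Together these rotations generate $SO(p)$, so the ranges of $\Pi_1,\dots,\Pi_{p-1}$ intersect only in zero. Their product therefore has norm at most $1-c$, where $c$ does not depend on the orthonormal basis $\{q_k\}$.

Let $\nu$ be uniform on $\{1,\dots,4^m\}$. Conjugation by a plane rotation of angle $\theta$ has eigenvalues $e^{il\theta}$ with $|l|\le2$. Summing geometric series and using Lemma 2, we find that the map of $W_k^\nu$ is within
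$$C2^{-m}+C4^m2^{Cm-m^2/2}$$
of $\Pi_k$. Take $m$ to be the larger of $\lceil\sqrt{\log_2\kappa}\,\rceil$ and a large constant depending on $p$ and $\delta$. Multiply independent random powers of $W_1,\dots,W_{p-1}$, and repeat this independently $C_\delta$ times. The resulting map has norm at most $\delta/(4p)$ for every $A$ of the given type.

Let $V$ be the product of independent words of this kind, one for each type. For each $A$, one factor contracts as above and the others do not expand. Since $\|A-\bar\lambda I\|_F\le p\bar\lambda$,
$$\|E[V(A)^TAV(A)]-\bar\lambda I\|\le\delta\bar\lambda/4\qquad(A\in\mathcal H_\kappa).$$
The length of $V$ is at most $\ell=\sqrt\kappa\exp(C_\delta\sqrt{\log\kappa})$.

It remains to replace the expectation by a short average. For each realization, $V(A)^TAV(A)-\bar\lambda I$ is a $C\ell$-Lipschitz function of $A^{1/2}$. Since $\bar\lambda\ge1/\kappa$, it suffices to obtain error $\delta\bar\lambda/2$ on a net of at most $(C\ell\kappa/\delta)^{p^2}$ matrices. The entries of $V(A)^TAV(A)/\bar\lambda$ are bounded by $p$. By Hoeffding's inequality and a union bound, $M=\lceil C\delta^{-2}\log(C\ell\kappa/\delta)\rceil$ independent copies of $V$ succeed with positive probability. The factor $M$ is absorbed by enlarging $C_\delta$. □

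**Theorem 1.** *For $0<\delta<1$ and $\kappa\ge2$ there is a control of size at most $\sqrt\kappa\exp(C_\delta\sqrt{\log\kappa})$ such that*
$$\|\Psi(A)-e^{-\bar\lambda}I\|\le\delta\bar\lambda\qquad\text{for all }A\in\mathcal H_\kappa.$$

*Proof.* It suffices to obtain the error $C\delta\bar\lambda$ when $1/\delta$ is an integer at least $4$. Take the words of Lemma 3, and let $\omega_0=M\ell/\delta^2$. Let $U$ solve $\dot U=-A^{1/2}JA^{1/2}U$ with $U(0)=I$. Holding $J=-\operatorname{sgn}(s)\omega_0E_{ij}$ for time $|s|/\omega_0$ multiplies $U$ on the left by the value of the letter $(i,j,s)$.

Divide $[0,\delta]$ into $M$ equal slots. In slot $l$, execute $V_l$ at the beginning and $V_l^{-1}$ at the end, with $J=0$ in between. Extend $J$ with period $\delta$. Then $J$ has mean zero, $U(\delta)=I$, and $U=V_l(A)$ on all but a fraction $2\delta$ of slot $l$. Since $\|A\|\le p\bar\lambda$,
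$$\int_0^\delta U^TAU\,dt=\delta\bar\lambda I+O(\delta^2\bar\lambda).$$

Substituting $y=Uz$ in (3) gives $\dot z=-U^TAUz$. The map over one period is therefore a contraction equal to $e^{-\delta\bar\lambda}I+O(\delta^2\bar\lambda)$. Raising it to the power $1/\delta$ proves the claim. □

## 4. Convergence Rate of SPSA

Let $n_j$ be the first index with $t_n\ge j$. *Block* $j$ consists of the indices $n_j\le n<n_{j+1}$. The next lemma is where the reciprocal structure of SPSA enters.

**Lemma 4.** *Let $J$ be a control of size $\omega_0$, and let $\beta,\eta>0$. There is a $1$-periodic step function $d(t)$, of spread at most $2\omega_0+1$, such that SPSA with $d_n=d(t_n)$ has the following properties.*

*(a) The sum of $a_nG_n$ over block $j$ tends to $I$ as $j\to\infty$.*

*(b) There is $j_0$ such that, for all $j\ge j_0$, all $\beta$-Lipschitz $f$ and all $x_{n_j}$, the solution of (2) with $x(0)=x_{n_j}$ satisfies*
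$$\|x_n-x(t_n-j)\|\le\eta\|f(x_{n_j})\|\ \text{ on block }j,\qquad 
\|x_{n_{j+1}}-x(1)\|\le\eta\|f(x_{n_j})\|.$$

*Proof.* Let $\zeta\in[1,2\omega_0+1]$ solve $\zeta-1/\zeta=2\omega_0$. For $i\ne l$, consider the $2^p$ vectors with
$$d^k=\pm1\quad(k\ne l),\qquad d^l\in\{\zeta d^i,\,-d^i/\zeta\}.$$
They have spread $\zeta$. Average $rd^T$ over them. The $(i,l)$ entry is $(\zeta-1/\zeta)/2$, the $(l,i)$ entry is its negative, and the other off-diagonal entries vanish. The average is thus $I+\omega_0E_{il}$. For the value $J=0$, use all $2^p$ sign vectors.

Cut each interval of constancy of $J$ in $[0,1]$ into $N$ equal pieces. On each piece, let $d(t)$ take the $2^p$ appropriate values for equal times. The corresponding gain $G(t)$ satisfies $\int_0^t(G-I-J)=O(1/N)$, and this integral vanishes at $t=1$. For fixed $N$, the sums of $a_nG_n$ within a block are Riemann sums for $G$ with mesh tending to zero. This proves (a). It also shows that, within a block, the partial sums of
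$$D_n=a_nG_n-\int_{t_n}^{t_{n+1}}(I+J)\,dt$$
are $O(1/N)+o(1)$ as $j\to\infty$.

Put $F=\|f(x_{n_j})\|$. Gronwall's inequality gives $\|f(x_n)\|\le C'F$ and $\|x_{n+1}-x_n\|\le C'a_nF$ on the block, where $C'$ depends only on $p,\omega_0,\beta$. By summation by parts, the partial sums of $D_nf(x_n)$ are $(O(1/N)+o(1))F$. The interpolated iterates therefore satisfy the integral form of (2) up to an error of that order. A second application of Gronwall's inequality gives (b), on choosing first $N$ and then $j_0$. □

**Theorem 2.** *For $0<\varepsilon<1$ and $\kappa\ge2$ there is a normalized deterministic sequence $\{d_n\}$, taking finitely many values and having spread at most*
$$\sqrt\kappa\,\exp\big(C_\varepsilon\sqrt{\log\kappa}\big),$$
*for which SPSA satisfies $\rho(A)\ge(1-\varepsilon)\operatorname{tr}A/p$ for all $A\in\mathcal H_\kappa$.*

*Proof.* Apply Theorem 1 with $\delta=\varepsilon/6$, and then Lemma 4 with $\beta=1$ and $\eta=\delta/\kappa$. The sequence is normalized by part (a). Since $1/\kappa\le\bar\lambda\le1$, part (b) gives, for large $j$,
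$$\|x_{n_{j+1}}\|_A\le(e^{-\bar\lambda}+2\delta\bar\lambda)\|x_{n_j}\|_A\le e^{-(1-\varepsilon)\bar\lambda}\|x_{n_j}\|_A.$$
Within the block, $\|x_n\|_A\le2\|x_{n_j}\|_A$. □

If the spread may grow, one sequence serves for all objectives.

**Theorem 3.** *Let $\omega_n\ge1$ tend to infinity, however slowly. There is a normalized deterministic sequence $\{d_n\}$, with the spread of $d_n$ at most $\omega_n$, such that SPSA has*
$$\rho(A)=\operatorname{tr}A/p\qquad\text{for every }A\succ0.$$
*For every $L$ satisfying (A1–3) and every starting point, the same sequence gives*
$$\|x_n-x^*\|\le\exp\big(-(\operatorname{tr}A/p-o(1))\,t_n\big).$$

*Proof.* We first choose one design for each integer $k\ge2$. If $k^{-1}I\preceq A\preceq kI$, then $A/k\in\mathcal H_{k^4}$. Take $J$ from Theorem 1 with $\kappa=k^4$ and $\delta=k^{-2}$, and put $J_k(t)=J(kt)$. The time-one map for $J_k$ is $\Psi(A/k)^k$. It is within $1/k$ of $e^{-\bar\lambda}I$ for all these $A$. Let $\omega^{(k)}$ be the size of $J_k$.

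Apply Lemma 4 to $J_k$, with $\beta=k$ and $\eta\le1/k$. Choose $\eta$ so small that, whenever $f$ is $k$-Lipschitz and $j\ge j_0$,

$$L(x_{n_{j+1}})\le L(x_{n_j})-\frac12\int_0^1\|f(x(t))\|^2dt.\tag{7}$$

To see that this is possible, let $F=\|f(x_{n_j})\|$ and $\Lambda=\exp(k(1+\omega^{(k)}))$. Along (2), $F/\Lambda\le\|f(x(t))\|\le\Lambda F$ for $0\le t\le1$. So the integral in (7) is at least $F^2/\Lambda^2$, while the tracking error changes $L$ by at most $(\Lambda\eta+k\eta^2/2)F^2$.

On block $j$ we use design $k(j)$. Let $k(j)\to\infty$ so slowly that:

- Lemma 4(b) applies on block $j$;
- the block sum in Lemma 4(a) is within $1/k(j)$ of $I$;
- $2\omega^{(k(j))}+1\le\min\{\sqrt j,\ \inf_{n\ge n_j}\omega_n\}$.

On finitely many initial blocks use $d_n=(1,\dots,1)^T$. The sequence has the required spread. It is normalized, because a partial block contributes only $O(\sqrt j)$.

Now let $L$ satisfy (A1–3). In the rest of the proof, constants may depend on $L$ and on the starting point. By (A2), the sublevel sets are compact, and $L$ and $\|f\|$ are positive away from the origin. By (A3), the quantities $L(x)$, $\|x\|^2$ and $\|f(x)\|^2$ are then comparable on each sublevel set.

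For large $j$, (7) keeps $x_{n_j}$ and the paths $x(t)$ in one sublevel set. There $dL/dt\le-cL$, so (7) yields
$$L(x_{n_{j+1}})\le\tfrac12(1+e^{-c})L(x_{n_j}).$$
Thus $x_{n_j}\to0$ geometrically. Also $\|x(t)\|\le C\|x_{n_j}\|$, since $L$ decreases along (2).

The linearized flow is a contraction in $\|\cdot\|_A$. By (A3) and variation of constants, $x(1)$ differs from the linearized solution by
$$O\big(\sqrt j\,\|x_{n_j}\|^{1+\alpha}\big)=o(\|x_{n_j}\|).$$
Consequently,

$$x_{n_{j+1}}=e^{-\bar\lambda}x_{n_j}+o(\|x_{n_j}\|),\tag{8}$$

and $\|x_n\|\le C\|x_{n_j}\|$ on block $j$. This proves the stated bound. For quadratics, (8) holds uniformly in $x_{n_j}$. Starting from a nonzero point at a late index $n_j$ then gives $\rho(A)=\bar\lambda$. □

We now show that the exponent $\bar\lambda$ and the power $\kappa^{1/2}$ are both optimal.

**Proposition 1.** *Consider SPSA with any perturbation sequence, which may depend on $A$.*

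*(a) If $A$ is diagonal, then $\rho(A)\le\operatorname{tr}A/p$. The same holds for every $A\succ0$ if the sequence is normalized and $a_n\|G_n\|^2\to0$.*

*(b) If the spread is at most $\omega$ and $A=\operatorname{diag}(1,1/\kappa,\dots,1/\kappa)$, then $\rho(A)\le6p\omega^2/\kappa$. In particular, $\rho(A)\ge\theta\operatorname{tr}A/p$ with $\theta>0$ requires $\omega\ge\sqrt{\theta\kappa/6}\,/p$.*

*Proof.* (a) Since $G_n$ has rank one, $\det(I-a_nG_nA)=1-a_n\operatorname{tr}(G_nA)$. For diagonal $A$ we have $\operatorname{tr}(G_nA)=\operatorname{tr}A$. In both cases, the transition matrix from a late starting index has determinant $\exp(-t_n\operatorname{tr}A+o(t_n))$. Its norm is at least the $p$th root of this number.

(b) Put $b=p\omega/\kappa$. If $6\omega b\ge1$, the claim follows from (a). Otherwise let $h_n=\max_{i>1}|x_n^i|$, and start from $\mathbf e_2$ at an index beyond which $a_n\le1$.

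Suppose that $|x_n^1|\le2bh_n$. The matrix $G_n$ has unit diagonal and entries bounded by $\omega$. Therefore
$$h_{n+1}\ge h_n-a_n(\omega|x_n^1|+bh_n)\ge(1-3a_n\omega b)h_n$$
and
$$|x_{n+1}^1|\le(1-a_n)|x_n^1|+a_nbh_n\le2b(1-a_n/2)h_n\le2bh_{n+1}.$$
By induction these inequalities always hold, and so $\rho(A)\le3\omega b$. □

## 5. Comparison with Random Directions

For RDSA, perturbation design gives no uniform improvement on KW.

**Theorem 4.** *Consider RDSA with any sequence such that $a_n\|d_n\|^2\to0$ and*
$$v=\liminf_{n\to\infty}\frac1{pt_n}\sum_{k<n}a_k\|d_k\|^2<\infty.$$
*For any $0<\mu<\mu'\le1$ there is a diagonal matrix $A$, with one diagonal entry $\lambda\in[\mu,\mu']$ and the others equal to one, such that*
$$\rho(A)\le\Big(1+\frac{2\pi}{\log(\mu'/\mu)}\Big)v\lambda.$$

*Proof.* After relabeling coordinates, there is a subsequence along which $\sum_{k<n}a_k(d_k^1)^2\le(v+o(1))t_n$. All limits below are taken along it.

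Run the recursion with $A_z=\operatorname{diag}(z,1,\dots,1)$ for complex $z$. Start from $\mathbf e_1$ at an index beyond which $\eta_n=a_n\|d_n\|^2\le1$. The first coordinate $F_n(z)=x_n^1$ is a polynomial in $z$, with $F_n(0)=1$.

For $0<|z|\le1$, put
$$Q_n=|z||x_n^1|^2+\sum_{i>1}|x_n^i|^2,\qquad \xi_n=d_n^TA_zx_n.$$
Expanding one step gives

$$Q_{n+1}\le Q_n-(2-\eta_n)a_n|\xi_n|^2+2a_n|\xi_n|\,\big|z-|z|\big|\,|d_n^1x_n^1|.\tag{9}$$

Maximizing over $|\xi_n|$, we obtain
$$Q_{n+1}\le\Big(1+\frac{4|z|a_n(d_n^1)^2}{2-\eta_n}\Big)Q_n.$$
Since $Q$ starts at $|z|$, it follows that, uniformly in $|z|\le1$,

$$t_n^{-1}\log|F_n(z)|\le(v+o(1))|z|.\tag{10}$$

Let $D$ be the disc $|z|<\mu'$ with the slits $[\mu,\mu']$ and $[-\mu',-\mu]$ removed. Let $\nu$ be its harmonic measure at $0$, and put $h=\log(\mu'/\mu)$. The map
$$\zeta=\frac{z/\mu'+\mu'/z}{2\cosh h}$$
takes $D$ conformally onto the complement of $[-1,1]$ in the Riemann sphere, and takes $0$ to $\infty$. It therefore carries $\nu$ to the arcsine distribution.

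The circle $|z|=\mu'$ corresponds to $|\zeta|\le1/\cosh h$, so its measure is at most $1/\cosh h$. On the positive slit, $z\ge\mu'/(2\zeta\cosh h)$. Hence
$$m_\nu:=\int_{[\mu,\mu']}\lambda\,d\nu\ \ge\ \frac{\mu'}{2\cosh h}\int_{1/\cosh h}^1\frac{d\zeta}{\pi\zeta\sqrt{1-\zeta^2}}=\frac{\mu'h}{2\pi\cosh h}.$$

By subharmonicity, $0=\log|F_n(0)|\le\int\log|F_n|\,d\nu$. Apply (10) on the circle and on the negative slit, and use the symmetry of $\nu$. This gives
$$\int_{[\mu,\mu']}\frac{-\log|F_n(\lambda)|}{t_n}\,d\nu\le v\,m_\nu+\frac{v\mu'}{\cosh h}+o(1)\le v\Big(1+\frac{2\pi}h\Big)m_\nu+o(1).$$
The integrands are uniformly bounded below by (10). By Fatou's lemma, some $\lambda\in[\mu,\mu']$ satisfies
$$\liminf_n\frac{-\log|F_n(\lambda)|}{t_n}\le\Big(1+\frac{2\pi}h\Big)v\lambda.$$
The left side is at least $\rho(A_\lambda)$. □

A normalized sequence has $v=1$. Letting $\mu'\to0$ and $\mu'/\mu\to\infty$ then produces arbitrarily ill-conditioned Hessians with $\rho(A)\le(1+o(1))\lambda_{\min}$.

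The separation persists if we compare gains of equal norm instead of equal mean. Take $\mu=1/\kappa$ and $\mu'=2/\kappa$. To attain a fixed fraction of $\operatorname{tr}A/p$ on $\mathcal H_\kappa$, RDSA needs $\sup_n\|G_n\|$ of order at least $\kappa$. By Theorem 2, SPSA needs only $\kappa^{1/2+o(1)}$.

For diagonal Hessians we can also separate the numbers of iterations, with no normalization and with freely chosen positive step-sizes. Call a step *short* if $a_n\|G_n\|\le1$. The construction imitates Polyak's heavy ball method [12], using a coordinate of large curvature to store the momentum.

**Theorem 5.** *Let $\kappa\ge2$. Consider schedules $(a_n,d_n)_{n\le N}$ that give $\|x_{N+1}\|_A\le\frac12\|x_1\|_A$ for all $x_1$ and all diagonal $A\succeq\kappa^{-1}I$ of norm one.*

*(a) SPSA has such a schedule with $N\le C\sqrt\kappa$ short steps. Every such SPSA schedule has $N\ge c\sqrt\kappa$.*

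*(b) Every such schedule of short steps for RDSA or KW has $N\ge\kappa/4$.*

*Proof.* (a) The matrices $\pm\mathbf e_i\mathbf e_j^T$, $i\ne j$, are limits of short SPSA steps $a\,rd^T$. Indeed, take $d^j=1$, $d^i=\pm\epsilon^2$, all other components $\epsilon$, and $a=1/(\|r\|\|d\|)$, and let $\epsilon\to0$. The class of Hessians is compact, so it suffices to obtain the factor $1/4$ using these limiting steps.

Write $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $y=A^{1/2}x$, and let $0<\gamma\le1/(4\sqrt\kappa)$. For $i\ne j$ put $\sigma=\sqrt{\lambda_i\lambda_j}$. Let $T_{ij}$ be the composition of
$$y^i\leftarrow y^i-\sigma y^j,\qquad y^j\leftarrow y^j+\sigma y^i,\qquad y\leftarrow(I-\gamma A)y.$$
The first two operations are limiting steps. The third is realized, up to an error $O(\gamma^2)$, by using each of the $2^p$ sign vectors once with step-size $2^{-p}\gamma$.

On the other coordinates, $T_{ij}$ is a diagonal contraction. On the $(i,j)$ plane it equals
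$$T=\begin{pmatrix}\theta_i&-\theta_i\sigma\\ \theta_j\sigma&\theta_j(1-\sigma^2)\end{pmatrix},\qquad \theta_i=1-\gamma\lambda_i.$$
The quadratic form $Q(y)=\det[y,Ty]/\sigma$ satisfies $Q(Ty)=\theta_i\theta_jQ(y)$. Its square terms have coefficients in $[3/4,1]$. Its cross term has a coefficient of modulus at most
$$\sigma+\gamma|\lambda_i-\lambda_j|/\sigma\le1+\gamma\sqrt\kappa\le5/4.$$
Thus $\frac18\|y\|^2\le Q(y)\le\frac{13}8\|y\|^2$, and $\|T^k\|\le4(\theta_i\theta_j)^{k/2}$.

Let $k=\lceil B/\gamma\rceil$, with $B\ge1$ to be chosen. For each $i$ in turn, apply $T_{ij}^k$ for all $j\ne i$. Every factor has norm at most $4$. When $\lambda_i=1$, the factor $T_{ij}^k$ is within $4e^{-B/2}$ of a diagonal contraction that annihilates coordinates $i$ and $j$. The product of these contractions over $j\ne i$ is zero. So the whole product has norm at most $Ce^{-B/2}$.

If $B\gamma\le1$, the realization errors add at most $Ck\gamma^2\le2CB\gamma$. Choose $B$ large, and then $\gamma=c/\sqrt\kappa$ with $c$ small. The total norm is then below $1/4$, and $N=O(\sqrt\kappa)$.

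For the lower bound, take $A=\operatorname{diag}(\lambda,1,\dots,1)$ and $x_1=\mathbf e_1$. Then $x_{N+1}^1$ is a polynomial in $\lambda$ of degree at most $N$. It equals $1$ at zero and has modulus at most $1/2$ on $[1/\kappa,1]$. The extremal property of Chebyshev polynomials gives $N\ge c\sqrt\kappa$.

(b) Take the same $A$ and $x_1$, with $\lambda=1/\kappa$. For RDSA, (9) with $z=\lambda$ gives $\sum_na_n\xi_n^2\le1/\kappa$. Hence
$$\tfrac12\le|x_{N+1}^1-1|\le\sum_{n\le N}a_n|d_n^1\xi_n|\le\sqrt{N/\kappa}.$$
For KW, $x_{N+1}^1\ge1-N/\kappa$. □

We close with two remarks on the framework of [15]. First, the convergence criterion there imposes the Kushner–Clark condition on the coupled sequence $\{(G_n-I)f(x_n)\}$. The usual designs satisfy it already for $\{G_n-I\}$, which forces the limiting equation to be the gradient flow. The sequences of Theorem 2 satisfy only the coupled condition. The coupling is what leaves room for a better exponent.

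Second, for quadratic $L$, Theorem 3 extends to noisy measurements. With perturbation size $c_n$ and differenced noise $e_n$, the right side of (1) gains the term $a_n\nu_n$, where $\nu_n=e_nr_n/(2c_n)$.

**Proposition 2.** *Let $L$ be quadratic with Hessian $A\succ0$, and use the sequence of Theorem 3. If $\sum_ne^{\gamma t_n}a_n\nu_n$ converges for some $\gamma>0$, then*
$$\|x_n\|\le\exp\big(-(\min\{\gamma,\operatorname{tr}A/p\}-o(1))\,t_n\big).$$

*Proof.* Summation by parts gives $R_n=\sum_{k\ge n}a_k\nu_k=O(e^{-\gamma t_n})$. The vectors $z_n=x_n+R_n$ satisfy
$$z_{n+1}=(I-a_nG_nA)z_n+a_nG_nAR_n.$$
Use (8) on full blocks and $\|G_n\|=O(\sqrt{t_n})$ on partial blocks. The transition matrix from $k$ to $n$ then has norm at most $\exp(-\bar\lambda(t_n-t_k)+o(t_n))$, uniformly in $k\le n$. Variation of constants gives the result. □

## 6. Conclusion

SPSA and RDSA differ because the gains of SPSA can have a skew-symmetric part. With prescribed vanishing step-sizes, that part can raise the exponent from the smallest to the mean eigenvalue, without knowledge of the Hessian. The spread needed on $\mathcal H_\kappa$ is $\kappa^{1/2+o(1)}$.

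The constructions mark the limits of perturbation design and are not practical recommendations. Their constants grow rapidly with $p$, and a large spread amplifies noise, so we claim no reduction of asymptotic variance. We have not determined the exact order of the factor $\kappa^{o(1)}$, nor whether the iteration count in Theorem 5 extends to non-diagonal Hessians.
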